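\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lorentzian Hard Thresholding with Private Prior Information: Gaussian Compressed Sensing with Almost Half Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-sparse signal in $\R^n$ can be recovered efficiently from $O(s\log n)$ Gaussian measurements when an adversary corrupts less than $23.9\%$ of them. Prior information on the signal is usually regarded as a way to save measurements. We show that it can also be used to tolerate more outliers. Our prior is a random sample of coordinates, and it is private: the adversary knows the matrix and the signal, but not the sample. If any fixed fraction of the coordinates is revealed with their values, zeros included, a polynomial-time extension of Lorentzian iterative hard thresholding tolerates every fixed fraction of outliers below $1/2$ with $O(s\log n)$ measurements. The constant $1/2$ is optimal. If only the positions of a fraction $\varepsilon\gtrsim1/s$ of the support are revealed, the algorithm tolerates every fixed fraction below a constant $\eta_2\in(0.3,0.318)$ with $O(\varepsilon^{-1}s\log n)$ measurements. Both guarantees hold at any fixed confidence level and are stable under dense noise. We also prove lower bounds against low-degree polynomial tests for $n\ge s^2$. They are evidence that $\eta_2$ is the limit of support information at nearly linear sample size, that the factor $\varepsilon^{-1}$ is needed above $23.9\%$ up to logarithms, and that a partial prior seen by the adversary leaves the threshold at $23.9\%$.
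\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers an $s$-sparse vector $x\in\R^n$ from $m\ll n$ measurements $y=\Phi x+z$. When the noise is impulsive, a basic figure of merit is the breakdown point, the largest fraction of arbitrarily corrupted measurements that a decoder withstands. For Gaussian $\Phi$, the breakdown point of $L_1$ regression is $0.239\ldots$. This was proved by Dwork, McSherry and Talwar for dense signals \cite{DMT}, and by Karmalkar and Price for sparse signals with $O(s\log(n/s))$ measurements \cite{KP}. The latter authors ask whether a polynomial-time algorithm can approach $1/2$. Thresholding methods for adversarial outliers are studied in \cite{BJK,XLZ}, and computational barriers for the estimation error in \cite{DGKPX}. More outliers can be handled if the noise is independent of $\Phi$ \cite{dNS}, or if the number of samples is a large polynomial in $n$ \cite{KKK}. We know of no efficient decoder that passes $0.239$ against adversarial errors with $O(s\log n)$ Gaussian measurements.

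A second line of work gives the decoder prior information, such as a part of the support \cite{VL,Jacques,FMSY} or a similar signal \cite{MDR}. Carrillo and Barner \cite{CB} bring the two themes together. Their Lorentzian iterative hard thresholding (LIHT) algorithm uses a redescending loss against impulses, and uses a partially known support to lower the order of the required isometry property. In that analysis the loss supplies the robustness and the prior supplies a saving in measurements. Constant-factor gains from support knowledge under sparse corruption are also obtained in \cite{PBS}.

In this paper we ask whether the prior can itself supply robustness. We show that it can, provided that it is random and hidden from the adversary. Table~\ref{tab} summarizes the results. Knowledge of $1\%$ of the coordinates with their values brings an efficient decoder to the breakdown point $1/2$. Knowledge of $1\%$ of the support brings it beyond $0.3$. For outlier fractions between $0.24$ and $0.3$, a range that includes the $25\%$ for which LIHT is tuned in \cite{CB}, about $r$ known positions allow recovery from $O((s^2/r)\log n)$ measurements. Our low-degree bound matches this up to logarithms. Thus, in this range, the prior divides the number of measurements by its size.

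\begin{table}[t]
\caption{Outlier fraction tolerated in polynomial time with $O(s\log n)$ Gaussian measurements. Each prior has a fixed rate in $(0,1)$. The low-degree bounds assume $s\to\infty$ and $s^2\lesssim n\le s^{O(1)}$.}
\label{tab}\centering
\begin{tabular}{||l|c|c|c||}
\hline\hline
Prior & Any fraction below & Algorithm & Obstruction above it\\
\hline\hline
None, or seen by the adversary & $\eta_1=0.239\ldots$ & \cite{KP} & low-degree\\ \hline
Private sample of the support & $\eta_2\in(0.3,0.318)$ & Theorem~\ref{thm:supp} & low-degree\\ \hline
Private sample of the coefficients & $1/2$ & Theorem~\ref{thm:coef} & unconditional\\
\hline\hline
\end{tabular}
\end{table}

The algorithm rests on two observations. First, the Lorentzian score ignores outliers much larger than the current error. To stall LIHT, the adversary must therefore spend a constant fraction of the measurements at the scale of that error, and it can afford this at only boundedly many scales. Second, at a stall the error is still visible in a Lorentzian weighted moment tensor of the rows of $\Phi$. Optimizing this tensor appears to be hard, but a private sample of the error turns the task into linear algebra.

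Several ingredients come from earlier work. Conditional Hermite moments govern the complexity of Gaussian single-index models \cite{DPLB} and yield hard instances of list-decodable regression \cite{DKPPS}. Linearizing a polynomial at a random sample of the solution goes back to \cite{AKK}, and it is used for constraint satisfaction with advice in \cite{CDGLP,GMM}. Combining untrusted data with a little trusted data is the theme of \cite{CSV}. Our treatment of an adversary who sees $\Phi$ follows the duality proof of the dense model theorem \cite{RTTV}.

Section~\ref{sec:back} defines the model and the thresholds. Section~\ref{sec:liht} analyzes LIHT with a self-selected scale. Section~\ref{sec:prior} adds the prior and proves the recovery theorems. Section~\ref{sec:lim} gives the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Background and Motivation}
\label{sec:back}

\subsection{Lorentzian iterative hard thresholding}

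Throughout, $n\ge2$, the matrix $\Phi\in\R^{m\times n}$ has independent $N(0,1)$ entries and rows $a_i$, and $y=\Phi x+z$ with $\|x\|_0\le s\le n$. The operator $H_q$ keeps the $q$ largest entries of a vector in magnitude. We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_{(q)}=\|H_q(d)\|$. The latter is the largest inner product of $d$ with a $q$-sparse unit vector. Running times count real arithmetic operations and spectral decompositions.

\begin{definition}
The vector $z\in\R^m$ is $(\eta,\sigma)$-impulsive if at most $\eta m$ of its entries exceed $\sigma$ in magnitude.
\end{definition}

LIHT \cite{CB} alternates hard thresholding with gradient steps on the Lorentzian cost $\sum_i\log(1+r_i^2/\gamma^2)$, where $r=y-\Phi v$ is the residual at the current point $v$. Up to a positive factor, its search direction is
\begin{equation}\label{eq:dir}
d=\frac1m\sum_{i=1}^m\psi(r_i/\gamma)\,a_i,\qquad \psi(t)=\frac{t}{1+t^2}.
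\end{equation}

\subsection{Compressed sensing with private prior information}

\begin{definition}
A \emph{support prior} of rate $\varepsilon$ is a set $T_0\subset\supp(x)$ that contains each element of $\supp(x)$ independently with probability $\varepsilon$. A \emph{coefficient prior} of rate $\varepsilon$ is a pair $(R,x_R)$, where $R$ contains each of $1,\ldots,n$ independently with probability $\varepsilon$. A prior is \emph{private} if these random choices are independent of $(\Phi,x,z)$.
\end{definition}

Either prior reveals at most $\varepsilon s$ nonzero coordinates on average. The signal and the noise may depend on $\Phi$ and on each other in any way.

\subsection{Moment-matching thresholds}

Let $G$ be standard normal with density $\varphi$, and let $\He_j$ be the monic Hermite polynomials, so that $\E\He_j(G)^2=j!$. The following number is the least corruption that hides $k$ moments of a measurement.

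\begin{definition}
$\eta_k$ is the infimum of $\PP(Y\ne G)$ over real random variables $Y$, coupled with $G$, such that
\begin{equation}\label{eq:match}
\E[\He_j(G)\mid Y]=0,\qquad 1\le j\le k .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:eta}
We have $\eta_1=\PP(|G|>\sqrt{2\log2})=0.239\ldots$, $\;0.3<\eta_2<0.318$, and $\eta_{12}>1/2$.
\end{proposition}

\begin{IEEEproof}
Assume \eqref{eq:match}, and let $P$ be a polynomial of degree at most $k$ with $\E P(G)=0$. Then $\E[\mathrm{sign}(P(Y))P(G)]=0$, which gives
\begin{equation}\label{eq:half}
\E[|P(G)|;\,Y=G]\le\tfrac12\E|P(G)|.
\end{equation}

Let $k=1$ and $b=\sqrt{2\log2}$, so that $\varphi(b)=\varphi(0)/2$. With $P(t)=t$, \eqref{eq:half} gives $\PP(Y=G)\le\PP(|G|\le b)$. For equality, put $Y=G$ when $|G|\le b$. Otherwise put $Y=-\mathrm{sign}(G)Y'$, where $Y'$ is independent of $G$ with density proportional to $t\varphi(t)$ on $[0,b]$. The two contributions to $\E[G;Y\in dt]$ cancel.

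Let $k=2$. Averaging \eqref{eq:half} over $P(t)=t^2-1\pm t$ gives $\E[g(G);Y=G]\le\frac12\E g(G)$ for $g(t)=\max(|t^2-1|,|t|)$. With $\alpha=(\sqrt5-1)/2$, direct integration yields
\begin{align*}
\PP(Y=G)&\le\tfrac12\E g(G)+\E(1-g(G))_+\\
&=\PP(|G|\le1)+2\varphi(1)+\alpha\varphi(1/\alpha)-\varphi(\alpha)/\alpha=0.69994\ldots
\end{align*}
Hence $\eta_2>0.3$.

For the upper bound, consider $\mu(dt)=(1-t^2)\varphi(t)dt$ on $|t|<1$ and $\nu(dt)=(t^2-1)\varphi(t)dt$ on $|t|>1$. Both have mass $2\varphi(1)$. The function $\xi(t)=t/(t^2-1)$ is odd, integrable and one-to-one on each domain. For $\alpha\in(0,1)$ and $b=\alpha/(1-\alpha^2)$,
\[
\mu(\xi>b)=\varphi(1)-\alpha\varphi(\alpha)\le\varphi(1)-\varphi(1/\alpha)/\alpha=\nu(\xi>b).
\]
The inequality is $2u\le\sinh 2u$ with $\alpha=e^{-u}$. By symmetry, the law of $\xi$ under $\nu$ dominates its law under $\mu$ in convex order. Strassen's theorem \cite{Strassen}, that convex order is realized by a martingale coupling, gives a coupling $\pi(dt',dt)$ of $\mu$ and $\nu$ under which $\xi(t)$ has conditional mean $\xi(t')$. Put $Y=G$ when $|G|<1$, and otherwise draw $Y$ from $\pi(\cdot\mid t=G)$. Then $\E[G^2-1;Y\in\cdot]=-\mu+\mu=0$ and $\E[G;Y\in\cdot]=-\xi\mu+\xi\mu=0$. So $\eta_2\le\PP(|G|>1)<0.318$.

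Let $k=12$ and $K(b,t)=\sum_{j=0}^6\He_j(b)\He_j(t)/j!$. By \eqref{eq:match}, $\E[K(Y,G)^2\mid Y]=K(Y,Y)$, and so $\PP(G=Y\mid Y)\le1/K(Y,Y)$. Expansion gives
\[
720K(t,t)=1575+t^4\big[(t^4-12t^2+35)^2+11t^4+350\big].
\]
Thus $\PP(G=Y)\le16/35$.
\end{IEEEproof}

\section{Self-Scaled Lorentzian Iterative Hard Thresholding}
\label{sec:liht}

In this section we determine where LIHT can stall. Fix $\eta<1/2$ and let $z$ be $(\eta,\sigma)$-impulsive. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change from line to line. Constants with a subscript are fixed.

\subsection{Algorithm formulation}

As in \cite{JTK}, the iterates have a relaxed sparsity $S>s$. Let $\delta_0\le\min\{1/50,(1/2-\eta)/8\}$ be a constant, to be chosen in Proposition~\ref{prop:wit}. If $m\ge CS\log n$, then with probability at least $1-1/(2n)$ every $3S$-sparse unit vector $u$ satisfies
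\begin{equation}\label{eq:good}
\|\Phi u\|^2\le4m,\qquad \sup_t\Big|\frac1m\#\{i:\ip{a_i}{u}\le t\}-\PP(G\le t)\Big|\le\delta_0 .
\end{equation}
These are the restricted isometry bound and the Vapnik--Chervonenkis (VC) inequality \cite{Versh}, since half-spaces with $3S$-sparse normals have VC dimension $O(S\log n)$. We assume \eqref{eq:good} from now on.

For an $S$-sparse point $v$, write $h=x-v$ and $r=y-\Phi v$. The \emph{scale} $\gamma(v)$ is the $\lceil m/2\rceil$-th smallest of the numbers $|r_i|$. Choose $C_1$ with $\PP(|G|\notin[1/C_1,C_1])\le(1/2-\eta)/4$. By \eqref{eq:good}, more than half of the rows satisfy both $|z_i|\le\sigma$ and $\|h\|/C_1\le|\ip{a_i}{h}|\le C_1\|h\|$. Therefore
\begin{equation}\label{eq:med}
\|h\|/C_1-\sigma\le\gamma(v)\le C_1\|h\|+\sigma .
\end{equation}
Put $C_0=2C_1$. We call $v$ \emph{active} if $h\neq0$ and $\|h\|\ge C_2\sigma$. The constant $C_2$ is so large that active points satisfy
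\begin{equation}\label{eq:active}
C_0^{-1}\le\|h\|/\gamma(v)\le C_0,\qquad\sigma\le\delta_0\gamma(v),\qquad\sigma\le\rho\|h\|,
\end{equation}
where $\rho$ depends only on $C_0$ and is chosen in Proposition~\ref{prop:liht}. At an active point we write $u=h/\gamma(v)$.

The \emph{move} from $v$ in a direction $d\ne0$ leads to
\begin{equation}\label{eq:move}
v^+=H_S\Big(v+\frac{c_*\gamma(v)}{C_0}\,\frac{d}{\|d\|_{(3S)}}\Big).
\end{equation}
If $d=0$ or $\gamma(v)=0$, we set $v^+=v$. We call $d\neq0$ \emph{good} if $\ip dh\ge c_*\|d\|_{(3S)}\|h\|$. The constant $c_*\in(0,1)$ is supplied by Propositions~\ref{prop:liht} and~\ref{prop:list}, and it does not depend on $S$.

\subsection{Descent guarantees}

\begin{proposition}\label{prop:move}
If $S/s$ is large enough in terms of $c_*$ and $C_0$, a move from an active point in a good direction satisfies $\|x-v^+\|\le\kappa\|x-v\|$, where $\kappa=1-c_*^2/(4C_0^2)$.
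\end{proposition}

\begin{IEEEproof}
Let $b$ be the argument of $H_S$ in \eqref{eq:move}. Let $U$ consist of the indices kept by $H_S$ and the supports of $x$ and $v$, so that $|U|\le3S$. The step length $\lambda=c_*\gamma(v)/C_0$ lies between $c_*\|h\|/C_0^2$ and $c_*\|h\|$. Hence
\[
\|(b-x)_U\|^2\le\|h\|^2-2\lambda c_*\|h\|+\lambda^2\le(1-c_*^2/C_0^2)\|h\|^2 .
\]
The operator $H_S$ discards at most $s$ entries of $b$ on $\supp(x)$. If it discards any, it keeps at least $S-s$ entries outside $\supp(x)$ that are no smaller, and there $b=b-x$. Thus $\|v^+-x\|\le(1+\sqrt{s/(S-s)})\|(b-x)_U\|$, which proves the claim.
\end{IEEEproof}

Call $v$ \emph{crowded} if more than $\rho m$ indices satisfy $\rho\|h\|<|z_i|<\|h\|/\rho$. A \emph{Lorentzian move} uses the direction \eqref{eq:dir} with $\gamma=\gamma(v)$.

\begin{proposition}\label{prop:liht}
If $\rho$ and $c_*$ are small enough in terms of $C_0$, the Lorentzian direction is good at every active point that is not crowded.
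\end{proposition}

\begin{IEEEproof}
Since $|\psi|\le1/2$, \eqref{eq:good} gives $\|d\|_{(3S)}\le1$. Put $g_i=\ip{a_i}{u}$, $\zeta_i=z_i/\gamma(v)$ and $\lambda=\|u\|\in[C_0^{-1},C_0]$. Then $\ip du=m^{-1}\sum_i\psi(g_i+\zeta_i)g_i$ and $m^{-1}\sum_ig_i^2\le4\lambda^2$. We split the rows into three groups.

If $|\zeta_i|\le\rho\lambda$, the summand is at least $\psi(g_i)g_i-\rho\lambda|g_i|$, because $\psi$ is $1$-Lipschitz. At least $m/2$ rows are of this kind, and at least $3m/4$ of all rows have $|g_i|\ge\lambda/4$. This group therefore contributes at least $\lambda^2/(64+4\lambda^2)-2\rho\lambda^2$.

At most $\rho m$ rows have $\rho\lambda<|\zeta_i|<\lambda/\rho$. By Cauchy--Schwarz, they contribute at most $\sqrt\rho\,\lambda$ in magnitude.

If $|\zeta_i|\ge\lambda/\rho$, then $|\psi(g_i+\zeta_i)|\le(\rho/\lambda)(2+|g_i|)$, as one sees by comparing $|g_i|$ with $|\zeta_i|/2$. This group contributes at most $4\rho(1+\lambda)$ in magnitude.

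For small $\rho$, we obtain $\ip du\ge c$.
\end{IEEEproof}

\section{Lorentzian Iterative Hard Thresholding with Private Prior Information}
\label{sec:prior}

In this section we use the prior to move past crowded points. We first state the algorithm and its guarantees, and then construct the required directions.

\subsection{Algorithm formulation and stability guarantees}

A prior of rate $\varepsilon$ can be split into $N$ independent priors of rate $p=\varepsilon/N$, which we call \emph{batches}. To do so, retain each revealed index with probability $(1-(1-p)^N)/\varepsilon$. Assign each retained index to batches according to $N$ independent Bernoulli($p$) variables, conditioned not to be all zero. A \emph{group} consists of eleven batches $R_1,\ldots,R_{11}$. From a point $v$ and a group, Proposition~\ref{prop:list} below computes a bounded list of directions.

The algorithm uses integers $M,J$ that depend only on $\eta$. Given a failure probability $\beta$, it splits the prior into $JM\ell$ groups, where $\ell=\lceil\log_2(JM/\beta)\rceil$. It sets $x^{(0)}=0$ and obtains $x^{(t+1)}$ from $v=x^{(t)}$ by the following \emph{phase}.
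\begin{enumerate}
\item \emph{Descent.} Make $M$ consecutive Lorentzian moves from $v$. If a visited point has scale at most $\gamma(v)/2$, take it as $x^{(t+1)}$.
\item \emph{Escape.} Otherwise, grow a tree of depth $M$ from $v$. Each level receives $\ell$ unused groups. The children of a node are its moves in all the directions listed by these groups. Take as $x^{(t+1)}$ the node of smallest scale, the root included. If $J$ escapes have already been made, skip this step and keep $v$.
\end{enumerate}
Neither $\sigma$ nor $\|x\|$ is an input. In the two theorems, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, and we assume
\[
\Lambda:=\varepsilon^{-1}\log(2/\beta)\le s .
\]

\begin{theorem}[Partially known support]\label{thm:supp}
Fix $\eta<\eta_2$, for example $\eta=0.3$. There is $C=C(\eta)$ such that, if
\[
m\ge C\Lambda\,s\log n,
\]
then with probability at least $1-1/n$ the matrix $\Phi$ has the following property. For every $s$-sparse $x$, every $\sigma\ge0$ and every $(\eta,\sigma)$-impulsive $z$, the algorithm with a private support prior of rate $\varepsilon$ satisfies
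\begin{equation}\label{eq:main}
\|x-x^{(t)}\|\le C\big(2^{-t}\|x\|+\sigma\big)\qquad\text{for all }t\ge0,
\end{equation}
with probability at least $1-\beta$ over the prior and its splitting. For fixed $\eta$, each phase takes polynomial time, and all but at most $J$ phases take time $O(mn)$.
\end{theorem}

\begin{theorem}[Partially known coefficients]\label{thm:coef}
Fix any $\eta<1/2$. With a private coefficient prior of rate $\varepsilon$, the conclusions of Theorem~\ref{thm:supp} hold whenever
\[
m\ge C(\eta)\,\Lambda^{12}s\log n .
\]
\end{theorem}

Both theorems follow from the next result, which is proved in the remaining subsections.

\begin{proposition}\label{prop:list}
Let $S\ge s$ and $0<p\le1$. For support batches of rate $p$, assume $\eta<\eta_2$ and $m\ge Cp^{-1}(S+p^{-1})\log(nm)$. For coefficient batches, assume $\eta<1/2$ and $m\ge Cp^{-12}(S+p^{-1})\log(nm)$. With probability at least $1-1/n$, the matrix $\Phi$ satisfies \eqref{eq:good} and has the following property. For all $x,z$ as above and every active $S$-sparse $v$, a list of at most $C$ directions, computed in polynomial time from $\Phi,y,v$ and an independent group, contains a good direction with probability at least $1/2$. The constants $C$ and $c_*$ depend only on $\eta$.
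\end{proposition}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:supp} and~\ref{thm:coef}]
Fix $c_*$, then $S=O(s)$ by Proposition~\ref{prop:move}, and then $M$ with $\kappa^M\le1/(2C_0^2)$. Put $C_3=2C_0^3/\rho$ and $J=\lceil(1+2\log_2C_3)/\rho\rceil$. The batch rate satisfies $1/p=11JM\ell/\varepsilon\le C\Lambda\le Cs$. The thresholds for $m$ in the theorems are polynomial in $n$, and $m/\log(nm)$ increases with $m$. Hence Proposition~\ref{prop:list} applies.

Consider a phase that starts at $v$ with $\gamma(v)>C_4\sigma$, where $C_4$ is large. By \eqref{eq:med}, every $S$-sparse point with error above $e:=\|x-v\|/(2C_0^2)$ is active. Every such point with error at most $e$ has scale at most
\[
C_1e+\sigma\le\gamma(v)/4+\sigma\le\gamma(v)/2 .
\]
By Proposition~\ref{prop:move}, a sequence of good moves from $v$ reaches error at most $e$ within $M$ steps.

Suppose that the descent fails. By Proposition~\ref{prop:liht}, it visits a crowded point with error between $e$ and $\|x-v\|$. More than $\rho m$ indices then satisfy
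\begin{equation}\label{eq:window}
\gamma(v)/C_3\le|z_i|\le C_3\gamma(v).
\end{equation}
As long as all earlier phases have halved the scale, a given index satisfies \eqref{eq:window} in at most $1+2\log_2C_3$ phases. So there have been at most $J$ failed descents, the present one included, and an escape is available.

In the escape, follow a path from the root by taking the first good direction at each level, until the error is at most $e$. The node reached at a level depends only on groups used earlier. Given those groups, the $\ell$ new ones all fail with probability at most $2^{-\ell}$. At most $JM$ levels are followed in the whole run, so with probability at least $1-\beta$ none fails.

On this event, every phase that starts above $C_4\sigma$ halves the scale. No phase increases it. Hence $\gamma(x^{(t)})\le\max\{2^{-t}\gamma(0),C_4\sigma\}$, and \eqref{eq:med} gives \eqref{eq:main}. A descent costs $O(mn)$, and an escape has at most $(C\ell)^M$ nodes, where $\ell\le Cs$.
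\end{IEEEproof}

\subsection{Lorentzian weighted moments}

Set $k=2$ for a support prior and $k=12$ for a coefficient prior. In both cases $\eta<\eta_k$. Define the shifted Lorentzian weights $w_\tau(t)=1/(1+(t-\tau)^2)$. We first show that finitely many of them detect the error.

\begin{proposition}\label{prop:wit}
There are a finite set $\mathcal T\subset\R$, constants $c_w,\delta_0>0$, and bounded Lipschitz functions $P_1,\ldots,P_k$ with $\E|P_j(G)-\He_j(G)|\le c_w$, such that the following holds. Suppose that the distribution function of $G'$ is uniformly within $\delta_0$ of the normal one, that $\lambda\in[C_0^{-1},C_0]$, and that $\PP(|Y-\lambda G'|\le\delta_0)\ge1-\eta$. Then
\[
\max_{\tau\in\mathcal T,\;1\le j\le k}|\E\,w_\tau(Y)P_j(G')|\ge3c_w .
\]
\end{proposition}

\begin{IEEEproof}
Let $Y$ take values in the one-point compactification of $\R$, with $w_\tau(\infty)=0$. Let $\mathcal K$ be the set of pairs formed by a number $\lambda\in[C_0^{-1},C_0]$ and a law of $(G,Y)$ with $G$ standard normal and $\PP(Y=\lambda G)\ge1-\eta$. This set is weakly compact. Each functional $\E w_\tau(Y)\He_j(G)$ is continuous on it, since the law of $G$ is fixed.

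These functionals have no common zero. At such a zero, each finite signed measure $\E[\He_j(G);Y\in\cdot]$ on $\R$ would have zero convolution with $w_0$. The Fourier transform of $w_0$ never vanishes, so the measure would be zero. Its mass at $\infty$ would also vanish, because $\E\He_j(G)=0$. Then $Y/\lambda$, with $\infty$ replaced by $0$, would satisfy \eqref{eq:match}, contrary to $\eta<\eta_k$.

By compactness, there are a finite $\mathcal T$ and $c_w>0$ with $\max_{\tau\in\mathcal T,j}|\E w_\tau(Y)\He_j(G)|\ge5c_w$ on $\mathcal K$. Obtain $P_j$ by clipping $\He_j$ at a large level, so that the maximum with $P_j$ is at least $4c_w$. If no $\delta_0$ worked, counterexamples with $\delta_0\to0$ would have a weak limit point in $\mathcal K$ at which this maximum is at most $3c_w$, a contradiction.
\end{IEEEproof}

For $a\in\R^n$, the Hermite tensor of order $j$ is the multilinear form
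\[
W(a;u_1,\ldots,u_j)=\sum_{\pi}(-1)^{|\pi|}\prod_{\{l,l'\}\in\pi}\ip{u_l}{u_{l'}}\prod_{l\text{ unmatched}}\ip{a}{u_l},
\]
where $\pi$ runs over the partial matchings of $\{1,\ldots,j\}$. We use two standard facts. For a unit vector $u$, $W(a;u,\ldots,u)=\He_j(\ip au)$. For $a\sim N(0,I)$ and any tensor $X$, $\E\ip{X}{W(a)}^2\le j!\|X\|_F^2$.

Let $W_L$ be obtained by clipping each factor $\ip{a}{u_l}$ with $l\ge3$ to $[-L\|u_l\|,L\|u_l\|]$. It is linear in $u_1$ and $u_2$, and positively homogeneous in the other arguments. Cauchy--Schwarz gives $\E|W-W_L|\le Ce^{-L^2/4}\prod_l\|u_l\|$. Given an accuracy $\delta\in(0,c_w]$ with $\delta\le1$, choose $L\ge1$ of order $\sqrt{\log(2/\delta)}$ so that this bound is at most $(\delta/2)\prod_l\|u_l\|$. When $k=2$ nothing is clipped, and we put $L=1$.

Fix an integer $S'\ge3S+1/p$. Let $\mathcal F$ consist of the following functions of $a$, for $1\le j\le k$:
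\begin{itemize}
\item $P_j(\ip{a}{u_1})$ and $W_L(a;u_1,\ldots,u_j)$, for $S'$-sparse unit vectors $u_l$;
\item $p^{-1/2}W(a;u_1,u_2)$, for $\lfloor pS'\rfloor$-sparse unit vectors $u_1,u_2$.
\end{itemize}
The next result replaces weights chosen after seeing $\Phi$ by a function of a single Gaussian row.

\begin{proposition}\label{prop:model}
If $m\ge CL^{20}\delta^{-2}S'\log(nm)$, then with probability at least $1-1/(2n)$ the following holds. For every $w\in[-1,1]^m$ there is a measurable $\omega:\R^n\to[-1,1]$ with
\[
\Big|\frac1m\sum_iw_iF(a_i)-\E_{a\sim N(0,I)}\,\omega(a)F(a)\Big|\le\frac\delta2\qquad\text{for all }F\in\mathcal F .
\]
\end{proposition}

\begin{IEEEproof}
Let $\epsilon_i$ be independent random signs, and put $Z=\sup_{F\in\mathcal F}|m^{-1}\sum_i\epsilon_iF(a_i)|$. Consider one of the boundedly many families in $\mathcal F$, with sparsity $q$ and without the factor $p^{-1/2}$. Its members have subexponential norm at most $CL^{10}$. They are Lipschitz in $(u_1,\ldots,u_j)$ with constant $CL^{10}(1+\|a\|)^3$.

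Put $N=q\log(nm)\le m$. The parameters have an $(nm)^{-3}$-net of size $e^{CN}$. At each net point, Bernstein's inequality bounds the $N$-th moment norm of the signed average by $CL^{10}\sqrt{N/m}$. Taking the maximum over the net costs a constant factor, and leaving the net costs at most $CL^{10}/m$ in the same norm. Summing over the families, we find that the moment norm of $Z$ of order $\log(2n)$ is at most $CL^{10}\sqrt{S'\log(nm)/m}$.

Let $\mathcal C$ be the convex hull of $\mathcal F\cup-\mathcal F$. Replacing $\mathcal F$ by $\mathcal C$ does not change $Z$. By symmetrization and the contraction principle \cite[Thm.~4.12]{LT} for $t\mapsto|t|$, every moment norm of
\[
Z'=\sup_{F\in\mathcal C}\Big|\frac1m\sum_i|F(a_i)|-\E|F(a)|\Big|
\]
is at most four times that of $Z$. Markov's inequality gives $Z'\le\delta/2$ with the stated probability. On this event, for every $w$,
\[
\sup_{F\in\mathcal C}\ \min_{\|\omega\|_\infty\le1}\Big(\frac1m\sum_iw_iF(a_i)-\E\,\omega F\Big)\le Z'\le\frac\delta2 .
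\]
The bracket is affine in each of $F$ and $\omega$, and it is continuous in $\omega$ on the weak-$*$ compact unit ball of $L^\infty$. The minimax theorem \cite{Fan} therefore exchanges the supremum and the minimum. Since $\mathcal C$ is symmetric, the claim follows.
\end{IEEEproof}

At an active point $v$, the decoder can evaluate
\[
\hat A(u_1,\ldots,u_j)=\frac1m\sum_iw_\tau\big(r_i/\gamma(v)\big)W_L(a_i;u_1,\ldots,u_j)
\]
for every $\tau\in\mathcal T$ and $j\le k$. Apply Proposition~\ref{prop:wit} to $G'=\ip{a_i}{h}/\|h\|$ and $Y=r_i/\gamma(v)$, with $i$ uniform and $\lambda=\|u\|$. Its hypotheses hold by \eqref{eq:good} and \eqref{eq:active}. For the resulting pair $(\tau,j)$, take $\omega$ from Proposition~\ref{prop:model} and put $A=\E\,\omega(a)W(a)$. Passing from the empirical average to $\omega$, and from $P_j$ to $\He_j$, loses at most $2c_w$. Thus $A$ is a symmetric tensor with
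\begin{gather}
\|A\|_F\le\sqrt{j!},\qquad|A(u,\ldots,u)|\ge c_0:=c_wC_0^{-12},\label{eq:A}\\
|(\hat A-A)(u_1,\ldots,u_j)|\le\delta\prod_l\|u_l\|\quad\text{for $S'$-sparse }u_l.\label{eq:err}
\end{gather}
If $j=2$, we also have
\begin{equation}\label{eq:err2}
|(\hat A-A)(u_1,u_2)|\le\delta\sqrt p\,\|u_1\|\|u_2\|\quad\text{for $\lfloor pS'\rfloor$-sparse }u_1,u_2 .
\end{equation}

The tensor $A$ appears only in the analysis, and it does not depend on the new group. The decoder lists directions for all pairs $(\tau,j)$ and with both signs. It therefore suffices to find, for the pair just chosen, a listed $d$ with
\begin{equation}\label{eq:goal}
|\ip du|\ge c,\qquad\|d\|_{(3S)}\le C .
\end{equation}
Below, $c_1$ is a small constant and $S'=\lceil C_5(S+1/p)\rceil$, where $C_5$ is large and is chosen after $c_1$. Unnumbered constants depend on none of $c_1,C_5,S,p$.

\subsection{Directions from a partially known support}

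\begin{IEEEproof}[Proof of Proposition~\ref{prop:list} for support batches]
Take $\delta=c_1\sqrt p$. The assumed bound on $m$ is then the one required by Proposition~\ref{prop:model}. If $j=1$, the vector $\hat A$ satisfies \eqref{eq:goal} by \eqref{eq:A} and \eqref{eq:err}. So let $j=2$, and regard $A$ and $\hat A$ as symmetric matrices.

\emph{Construction.} Let
\[
\Omega=\supp(v)\cup\{l:\|\hat Ae_l\|_{(S')}>3\delta\}.
\]
Put $\xi_l=1$ for $l\in\Omega$ and $\xi_l=p^{-1}\mathbf 1\{l\in R_1\}$ otherwise, and let $\Gamma=\mathrm{diag}(\sqrt{\xi_l})$. For a matrix $X$, let $X^\circ$ be $X$ with its diagonal entries outside $\Omega$ set to zero. The decoder forms $\hat B=\Gamma\hat A^\circ\Gamma$. It lists $\hat A\Gamma f$ for orthonormal eigenvectors $f$ of the $K$ eigenvalues of $\hat B$ largest in magnitude, where $K$ is a constant chosen below.

\emph{Sampling estimates.} An index in the second set defining $\Omega$ has $\|Ae_l\|>2\delta$, so there are at most $\delta^{-2}$ such indices. Hence $U=\Omega\cup\supp(x)$ has at most $S'$ elements, and \eqref{eq:err} gives
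\begin{equation}\label{eq:col}
\|(Ae_l)_U\|\le4\delta\qquad\text{for }l\notin\Omega .
\end{equation}
Both $u$ and $\xi$ are supported in $U$. On $U$, the $\xi_l$ are independent with mean one and variance at most $1/p$. Put $B=\Gamma A^\circ\Gamma$ and $\tilde u=\Gamma u$. Then
\[
\E\|\tilde u\|^2=\|u\|^2,\qquad\E\|A\Gamma\|_F^2\le2,\qquad\E\|B\|_F^2\le2,\qquad\E|R_1|\le ps .
\]
Next, $\tilde u^T\Gamma Au=\sum_l\xi_lu_l(Au)_l$, so \eqref{eq:col} gives
\[
\E(\tilde u^T\Gamma Au-u^TAu)^2\le p^{-1}\sum_{l\notin\Omega}u_l^2(Au)_l^2\le16c_1^2\|u\|^4 .
\]
Finally, $\Gamma Au-B\tilde u=\Gamma(A-A^\circ)u+\Gamma A^\circ(u-\Gamma^2u)$. The first term has mean square at most $16\delta^2\|u\|^2$. In the second term, $\xi_l$ is independent of the $l$-th entry of $A^\circ(u-\Gamma^2u)$, because the diagonal was removed outside $\Omega$. Its mean square is therefore at most
\[
p^{-1}\sum_{l'\notin\Omega}u_{l'}^2\|(Ae_{l'})_U\|^2\le16c_1^2\|u\|^2 .
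\]
We apply Markov's inequality six times, each with failure probability $1/12$. With probability at least $1/2$, we obtain $|R_1|\le pS'$ and
\begin{equation}\label{eq:six}
\|\tilde u\|,\ \|A\Gamma\|_F,\ \|B\|_F\le C,\qquad
|\tilde u^T\Gamma Au-u^TAu|,\ \|\Gamma Au-B\tilde u\|\le Cc_1 .
\end{equation}

\emph{Spectral step.} Split the coordinates into $\Omega$ and $R_1\setminus\Omega$. By \eqref{eq:err} and \eqref{eq:err2}, the four blocks of $\Gamma(\hat A-A)\Gamma$ have operator norms at most $\delta$, $\delta/\sqrt p$, $\delta/\sqrt p$ and $\delta\sqrt p/p$. By \eqref{eq:err2}, the removed diagonal has norm at most $\delta\sqrt p/p$. Hence $\|\hat B-B\|_{2\to2}\le5c_1$. Together with \eqref{eq:A} and \eqref{eq:six}, this gives $|\tilde u^T\hat B\tilde u|\ge c_0/2$ for small $c_1$.

Let $\lambda_0=c_0/(4C^2)$, with $C$ from \eqref{eq:six}. Eigenvalues of $\hat B$ below $\lambda_0$ in magnitude contribute at most $c_0/4$ to this quadratic form. If $5c_1\le\lambda_0/2$, Weyl's inequality shows that there are at most $K=\lceil4C^2/\lambda_0^2\rceil$ other eigenvalues. So one of the selected eigenpairs $(\lambda,f)$ has $|\lambda\ip{f}{\tilde u}|\ge c_0/(4KC)$.

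Let $d=\hat A\Gamma f$. The vector $\Gamma f$ is $S'$-sparse and has norm at most $p^{-1/2}$. By \eqref{eq:err} and \eqref{eq:six},
\[
\ip du=f^T\Gamma Au+O(c_1)=f^T\hat B\tilde u+O(c_1)=\lambda\ip{f}{\tilde u}+O(c_1),
\]
and $\|d\|_{(3S)}\le\|A\Gamma\|_F+c_1\le C$. For small $c_1$, this proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Directions from partially known coefficients}

For tensors of higher order no spectral step is available. Instead, we insert samples of the error into the tensor. Sampling is unreliable for the few large entries of the error, so the corresponding arguments are left free.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:list} for coefficient batches]
Take $\theta=\sqrt{c_1p}$ and $\delta=c_1\theta^{11}$. Then $L^{20}\delta^{-2}=O(p^{-12})$, so Proposition~\ref{prop:model} applies. Write $u=u'+u''$, where $u'$ contains the entries larger than $\theta$ in magnitude. The decoder knows $u=(x-v)/\gamma(v)$ on each batch, so it can compute
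\[
\hat u_i=p^{-1}(u'')_{R_i},\qquad1\le i\le11 .
\]
These vectors are independent and $2S$-sparse. They have mean $u''$ and a diagonal covariance $\Sigma$ with entries at most $\theta^2/p=c_1$.

\emph{Construction.} For each $q\in\{0,\ldots,j-1\}$, put $b=j-1-q$. For $I\in\{1,\ldots,n\}^q$, define
\[
\hat X_I=\hat A(\,\cdot\,,e_{I_1},\ldots,e_{I_q},\hat u_1,\ldots,\hat u_b)\in\R^n .
\]
There is a single such vector when $q=0$. Let $Z$ be the matrix whose column $Z_I$ is $H_{S'}(\hat X_I)$ if $\|\hat X_I\|_{(S')}>2c_1\theta^q$, and zero otherwise. The decoder lists the $K$ leading left singular vectors of $Z$, where $K$ is a constant chosen below. Since $q\le11$, this takes polynomial time.

\emph{Sampling estimates.} Let $X$ be defined like $\hat X$, with $A$ in place of $\hat A$, and let $\bar X=\E X$. Thus $\bar X$ has $u''$ in place of each $\hat u_i$, and $\|\bar X\|_F\le C$. Put $g=(u')^{\otimes q}$, regarded as a vector indexed by $I$. Expand the last $j-1$ arguments of $A(u,\ldots,u)$ and use the symmetry of $A$. By \eqref{eq:A}, there is a value of $q$, which we now fix, with
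\begin{equation}\label{eq:signal}
|u^T\bar Xg|\ge2^{-11}c_0 .
\end{equation}
Moreover, $\|g\|\le C$ and $\|g\|_1\le(\|u\|^2/\theta)^q\le C\theta^{-q}$.

The covariance of $\hat u_1\otimes\cdots\otimes\hat u_b$ is $(u''u''^T+\Sigma)^{\otimes b}-(u''u''^T)^{\otimes b}$. Its operator norm is at most $Cc_1$, and so $\E\|X-\bar X\|_F^2\le Cc_1\|A\|_F^2\le Cc_1$. Also $\E\|\hat u_i\|^2\le C_0^2/p$, which gives $\PP(\|\hat u_i\|>1/\theta)\le C_0^2c_1$. For small $c_1$, with probability at least $1/2$,
\[
\|X-\bar X\|_F\le C\sqrt{c_1}\qquad\text{and}\qquad\max_i\|\hat u_i\|\le1/\theta .
\]
On this event, \eqref{eq:err} gives, for all $I$,
\begin{equation}\label{eq:colerr}
\|\hat X_I-X_I\|_{(S')}\le\delta\theta^{-b}\le c_1\theta^q .
\end{equation}

\emph{Thresholding step.} By \eqref{eq:colerr}, every column satisfies $\|Z_I\|\le2\|X_I\|$, and hence $\|Z\|_F\le C$. A discarded column has $\|X_I\|_{(S')}\le3c_1\theta^q$. In a retained column, each entry removed by $H_{S'}$ is at most $\|Z_I\|/\sqrt{S'}$ in magnitude. Since $u$ is $2S$-sparse, in both cases
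\[
|\ip{u}{Z_I-X_I}|\le\|u\|\big(3c_1\theta^q+\sqrt{2S/S'}\,\|Z_I\|\big).
\]
Multiplying by $|g_I|$ and summing gives $|u^T(Z-X)g|\le Cc_1+C\sqrt{S/S'}$. For small $c_1$ and large $C_5$, \eqref{eq:signal} now yields $|u^TZg|\ge2^{-12}c_0$, and so $\|Z^Tu\|\ge c$.

Let $\lambda_i$ and $f_i$ be the singular values and left singular vectors of $Z$. Then $\sum_i\lambda_i^2\ip{f_i}{u}^2\ge c^2$. The terms with $i>K$ sum to at most $\|Z\|_F^2\|u\|^2/K$, which is below $c^2/2$ for a large constant $K$. Hence some $i\le K$ has $\ip{f_i}{u}^2\ge c^2/(2\|Z\|_F^2)$. Since $\|f_i\|_{(3S)}\le1$, this proves \eqref{eq:goal}.
\end{IEEEproof}

\section{Limits of Prior Information}
\label{sec:lim}

\subsection{The limit one half}

The range of $\eta$ in Theorem~\ref{thm:coef} cannot be enlarged when $\varepsilon<1$. For even $m$, let $y$ vanish on half of the rows and agree with $\Phi e_1$ on the others. Both $x=0$ and $x=e_1$ explain $y$ with $(1/2,0)$-impulsive noise, and their priors agree unless $1\in R$. For one of the two signals, any decoder therefore has error at least $1/2$ with probability at least $(1-\varepsilon)/2$.

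\subsection{Low-degree bounds with a partially known support}

Let $k\in\{1,2\}$, $\eta_k<\eta<1/2$ and $\sigma\ge0$. Choose a channel $G\mapsto Y$ that satisfies \eqref{eq:match} and has $\PP(Y\ne G)<\eta$. Add independent uniform noise on $[-\sigma,\sigma]$ to its output. This preserves \eqref{eq:match}.

Fix a set $T_0$ of size $r\le s$. Under the law $\mathsf P$, the signal is uniform among vectors with exactly $s$ nonzero entries, equal to $\pm s^{-1/2}$, whose support contains $T_0$. The $y_i$ are obtained by passing the numbers $\ip{a_i}{x}$ independently through the channel. The noise is then $(\eta,\sigma)$-impulsive with probability $1-e^{-\Omega(m)}$. The channel does not use $T_0$, so $\mathsf P$ is an instance with a private support prior, conditioned on that prior. Under the law $\mathsf Q$, the vector $y$ is replaced by an independent copy.

\begin{theorem}\label{thm:low}
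Let $n\ge s^2$, $D\ge1$ and $\zeta=C\sqrt{D(r+D)}/s\le1/2$, with $C$ a suitable absolute constant. Every $f(\Phi,y)\in L^2(\mathsf Q)$ that is a polynomial of degree at most $D$ in $\Phi$, with arbitrary dependence on $y$, satisfies
\[
(\E_{\mathsf P}f-\E_{\mathsf Q}f)^2\le\big(\exp(2m\zeta^{k+1})-1\big)\,\mathrm{Var}_{\mathsf Q}f .
\]
\end{theorem}

\begin{IEEEproof}
We follow the Hermite calculation of \cite{DPLB}. Put $\lambda_j(Y)=\E[\He_j(G)\mid Y]/\sqrt{j!}$. Then $\lambda_0=1$, $\E\lambda_j^2\le1$, and $\lambda_j=0$ for $1\le j\le k$. Since $\|x\|=1$, the vector $y$ is independent of $x$ under $\mathsf P$. The orthonormal Hermite polynomial $\mathcal H_\alpha(\Phi)$, with row multi-indices $\alpha_i$, satisfies
\[
\E_{\mathsf P}[\mathcal H_\alpha\mid x,y]=\prod_i\lambda_{|\alpha_i|}(y_i)\sqrt{|\alpha_i|!/\alpha_i!}\;x^{\alpha_i}.
\]
Expand $f=\sum_{|\alpha|\le D}f_\alpha(y)\mathcal H_\alpha(\Phi)$. The term $\alpha=0$ has the same mean under both laws. Cauchy--Schwarz and the multinomial theorem give
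\[
(\E_{\mathsf P}f-\E_{\mathsf Q}f)^2\le\mathrm{Var}_{\mathsf Q}f\,\sum_{t=1}^Db_t\,\E\ip{x}{x'}^t .
\]
Here $x'$ is an independent copy of $x$, and $b_t\ge0$ is the coefficient of $\zeta^t$ in $(\sum_j\zeta^j\E\lambda_j^2)^m$.

The variable $s\ip{x}{x'}$ is a sum of $r+V$ independent signs, where $V$ is hypergeometric with mean at most one. In particular, $\E e^V\le e^{e-1}$. Khintchine's inequality gives $\E|\ip{x}{x'}|^t\le\zeta^t$ for $t\le D$. The sum is therefore at most $(1+2\zeta^{k+1})^m-1$.
\end{IEEEproof}

Recovery implies testing. Suppose that $\sigma\le0.01$, that $m\ge Cs\log n$, and that a decoder has error at most $0.005$ under $\mathsf P$. Apply $H_s$ to its output, which at most doubles the error. Accept if the result has norm at least $1/2$ and fits a third of the measurements to within $0.1$. By \eqref{eq:good}, this test accepts under $\mathsf P$. Under $\mathsf Q$, a fixed vector of norm at least $1/2$ fits each measurement with probability at most $0.16$, so by the VC inequality the test rejects with high probability.

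Failure of tests of degree $D=\log^2n$ is commonly taken as evidence against polynomial-time algorithms \cite{KWB}. This step is a conjecture, and we do not prove it. We intend it for $\sigma\ge n^{-O(1)}$, because lattice methods can exploit exact measurements of discrete signals \cite{GZ}. For $n$ polynomial in $s$, Theorem~\ref{thm:low} has three consequences for such tests.
\begin{enumerate}
\item If $\eta>\eta_1$, they fail when $m=o(s^2/(D(r+D)))$. With $r\approx\varepsilon s$, this matches Theorem~\ref{thm:supp} up to logarithmic factors.
\item If $\eta>\eta_2$, they fail when $m=o((s/D)^{3/2})$, even if the whole support is known. At nearly linear sample size, the full support thus gives these tests no larger range of $\eta$ than Theorem~\ref{thm:supp} obtains from $1\%$ of it.
\item If the adversary sees the prior, it can apply the channel to the unrevealed part of the signal alone. Suppose that $s'$ nonzero entries remain hidden among at least $s'^2$ positions. The case $r=0$ shows that, for $\eta>\eta_1$, the tests fail when $m=o(s'^2/D^2)$, even if all revealed values are known exactly.
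\end{enumerate}

\section{Concluding Remarks}
\label{sec:conc}

This paper shows that a small private prior lets an efficient decoder pass the $L_1$ breakdown point with $O(s\log n)$ Gaussian measurements. A random sample of the support is enough for $30\%$ outliers, and a random sample of the coefficients is enough for any fraction below one half. The Lorentzian loss and the prior have complementary roles. The loss confines the adversary to boundedly many scales, and the prior is spent only at those scales. For this reason neither the number of measurements nor the size of the prior depends on the target accuracy.

The constants come from a compactness argument, and the escape for a coefficient prior uses tensors of order up to twelve, so we make no claim about practical speed. Apart from the limit $1/2$, the lower bounds concern low-degree tests only. The best dependence on $\varepsilon$ in Theorem~\ref{thm:coef}, priors that contain errors, and structured sensing matrices remain open.

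\end{document}
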